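# THE MAXIMAL WIDTH OF ZERO-ONE MATRICES WITH GIVEN ROW AND COLUMN SUMS

Claude

*Autonomous unpublished manuscript*

**1.** Let $A$ be the zero-one incidence matrix of a family of $n$ sets (columns) on $m$ elements (rows). A *cover* is a set of columns having a 1 in every row. The *width* $\varepsilon(A)$ is the cardinality of a minimum cover. Requiring $\alpha$ ones in every row gives the *$\alpha$-width*.

Let $\mathfrak A$ be the class of all zero-one matrices with row sums $1\le r_1\le\cdots\le r_m$ and column sums $s_1,\dots,s_n$, and assume it is not empty. Its *maximal width* is
$$w=\max_{A\in\mathfrak A}\varepsilon(A).$$
Thus $w$ is the best bound on a minimum cover that follows from the sizes of the sets and the frequencies of the elements.

Theorem 1 determines $w$ within an absolute constant factor, for every class, by a number computable in polynomial time. Theorem 2 shows that the existence of a pairwise balanced design with prescribed block sizes is NP-complete. Theorem 3 deduces that some constant factor is unavoidable: unless P = NP, no polynomial algorithm approximates $w$ within a factor less than $3/2$.

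Edmonds [8] mentions two subjects that meet here: widths of matrices with given sums, and block designs viewed as minimum covers. Fulkerson and Ryser [10] found a formula for the least $\alpha$-width in a class. For the greatest they obtained results in special classes [11]. The general problem contains the existence question for finite projective planes; see [15] and [2]. Later bounds concern constant row sums (Henderson and Dean [13], Alon [1], Chvátal and McDiarmid [4]), or come from the greedy algorithm and can be off by a logarithmic factor (Lovász [14]). I know of no earlier determination of the order of magnitude of $w$ for arbitrary sums, or of its complexity.

The width of a single matrix is NP-hard to approximate within $(1-\delta)\ln m$, for every fixed $\delta>0$ [6]. Passing to the widest matrix of a class therefore makes approximation easier.

Theorem 1 is proved only for $\alpha=1$. Its factor is large, about $4\cdot10^6$, and I have not determined the best possible one.

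**2.** Let $\mathfrak P$ be the set of real matrices with entries in $[0,1]$ and the prescribed sums. The *mass* of a part of such a matrix is the sum of its entries $p_{ij}$. Its *room* is the sum of the numbers $1-p_{ij}$. A cover of $P\in\mathfrak P$ is a set of columns having a positive entry in every row, and $\varepsilon(P)$ is defined accordingly.

The estimate has two terms. For a nonempty interval $I$ of consecutive rows, let $r(I)$ be its least row sum. Let $q(I)$ be the largest $q$ for which some $P\in\mathfrak P$ gives $I$ room at least $q|I|$ in every column. Put
$$d=\max_I\ \min\left\{q(I)\,r(I),\ \frac{\log |I|}{\log(2/q(I))}\right\},\qquad t=\lfloor d\rfloor+1,$$
where an interval with $q(I)=0$ contributes 0.

For a positive integer $\rho$, the *levels* are the powers $1,2,4,\dots$ not exceeding $\rho$, together with $\infty$. We set $8^{-\infty}=0$. The following linear program divides each row among the levels. Its variables are numbers $x_{i\ell}\ge0$ and vectors $p_{i\ell}\in[0,x_{i\ell}]^n$, subject to these conditions:

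1. $\sum_\ell x_{i\ell}=1$, and $x_{i\ell}=0$ when $r_i<\ell<\infty$;
2. the entries of $p_{i\ell}$ sum to $r_ix_{i\ell}$, and $\sum_{i,\ell}p_{i\ell}=(s_1,\dots,s_n)$;
3. $\sum_{i,\ell}8^{-\ell}p_{i\ell}\le(1,\dots,1)$.

Let $V(\rho)$ be the maximum of $\sum_i\sum_{\ell<\infty}\ell\,8^{-\ell}x_{i\ell}$. The program is feasible, since every row may be placed at level $\infty$.

**THEOREM 1.** *For every nonempty class with positive row sums, the number $W=t+V(17t)$ satisfies*
$$W/30000\le w\le 136\,W .$$
*It can be computed in time polynomial in $m$ and $n$.*

Sections 3 and 4 construct wide matrices. Sections 5 and 6 cover an arbitrary member of $\mathfrak A$. The constructions use two standard facts.

**LEMMA 1.** (a) *Every $P\in\mathfrak P$ has $\varepsilon(P)\le w$.*

(b) *Suppose $a,b\in[0,1]^n$ and the mass of $a$ is at most that of $b$. Then there are $a',b'\in[0,1]^n$, with the same respective masses, such that $a'+b'=a+b$ and $a'\le b$.*

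PROOF. By the integrality of network flows, some member of $\mathfrak A$ vanishes wherever $P$ does. This gives (a).

For (b), note that $(a+b-1)_+$ is at most both $a$ and $b$. So we can choose $a'$ between $(a+b-1)_+$ and $b$ with the mass of $a$. Put $b'=a+b-a'$. ∎

**3. LEMMA 2.** *We have $w>d/21$, and hence $t\le21w$.*

PROOF. Let $k=\lfloor d/21\rfloor$. We must show $w>k$, and may assume $k\ge1$. Take an interval $I$ attaining $d$ and a matrix $P$ attaining $q(I)$. Put $u=|I|$ and $\lambda=2/q(I)\ge2$. Then $u\ge\lambda^d$, and every row sum in $I$ is at least $\lambda d/2$. Set
$$b=\lceil\lambda^6\rceil,\qquad L=\lceil\lambda\rceil,\qquad N=\binom{bk}{k},\qquad g=(L+1)N .$$
Since $N\le(eb)^k\le\lambda^{8k}$ and $L+1\le\lambda^2$, we have $g\le\lambda^{10k}\le u/\lambda$.

We first make room in every entry of the first $g$ rows of $I$. The other $u-g$ rows of $I$ have room at least $2u/\lambda-g\ge u/\lambda$ in each column. Their average entry in that column is therefore at most $1-1/\lambda$.

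Lemma 1(b) prescribes a change for each pair consisting of one of the first $g$ rows and one of the others. Multiply each change by $1/(u-g)$ and make them all at once. Because $g\le u-g$, every row becomes a convex combination of vectors in $[0,1]^n$. The matrix stays in $\mathfrak P$, and the first $g$ rows of $I$ now have all entries at most $1-1/\lambda$.

Colour the columns independently and uniformly with $bk$ colours. Match the first $N$ rows of $I$ with the $k$-sets of colours. For such a row $i$, let $T_i$ consist of the columns whose colour is in its $k$-set. Give each of these rows its own $L$ *helpers* from among the next $LN$ rows.

Let $h$ be row $i$ or one of its helpers. The mass of $h$ in $T_i$ is a sum of independent variables in $[0,1]$, with mean $r_h/b$. Put $a=r_h/(2\lambda)\ge d/4$. By Chernoff's bound, this mass reaches $a$ with probability at most
$$(2e\lambda/b)^a\le\lambda^{-2a}\le\lambda^{-d/2}.$$
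Since $g\lambda^{-d/2}<1$, we can fix a colouring for which none of these events occurs.

Now empty row $i$ on $T_i$, sharing each entry equally among the helpers. A helper receives at most $1/\lambda$ in any column, so it has room. It receives at most $r_i/(2\lambda L)$ altogether.

Let each helper return the same amount to row $i$, taken proportionally from its entries outside $T_i$. Those entries have mass at least $r_i/2$, so the proportion is at most $1/(\lambda L)$. Row $i$ thus receives at most $1/\lambda$ in any column, and it too has room.

The resulting matrix is in $\mathfrak P$. Any $k$ columns lie in some $T_i$ and therefore miss row $i$. Lemma 1(a) completes the proof. ∎

**4. LEMMA 3.** *For every $\rho$, we have $V(\rho)\le24w+80\rho$.*

PROOF. Among the optimal solutions choose one minimizing $\sum i\,8^{-\ell}x_{i\ell}$. We claim that there are no rows $i<h$ and levels $\ell<\ell'$ with
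$$\ell\le r_i,\qquad x_{i\ell'}>0,\qquad x_{h\ell}>0. \tag{1}$$
Otherwise apply Lemma 1(b) to $a=p_{i\ell'}/x_{i\ell'}$ and $b=p_{h\ell}/x_{h\ell}$. Move a small fraction $\delta$ of row $i$ from level $\ell'$ to level $\ell$, giving it the pattern $a'$. Move the same fraction of row $h$ from $\ell$ to $\ell'$, giving it the pattern $b'$.

The left side of condition 3 changes by $\delta(8^{-\ell}-8^{-\ell'})(a'-b)\le0$. The other conditions and the objective value are preserved. The sum being minimized decreases, which is a contradiction.

Fix a finite level $\ell$. A row strictly between the first and last rows that use $\ell$ belongs wholly to $\ell$. Indeed, a part at a higher level would give (1) with the last row, and a part at a lower level would give (1) with the first. Thus, writing $m_\ell=\sum_i x_{i\ell}$, there is a set $G_\ell$ of at least $m_\ell-2$ rows belonging wholly to $\ell$.

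Let $P\in\mathfrak P$ have rows $\sum_\ell p_{i\ell}$, and let $d_{j\ell}$ be the mass of $G_\ell$ in column $j$. Then
$$\sum_{\ell<\infty}8^{-\ell}d_{j\ell}\le1. \tag{2}$$
Call $\ell$ *large* if $m_\ell\ge40\cdot8^\ell$. For each large level we shall rearrange the rows $G_\ell$, preserving their row and column sums, so that every cover $X$ satisfies
$$\sum_{j\in X}(d_{j\ell}+4^\ell)\ge\ell m_\ell/12. \tag{3}$$
The sets $G_\ell$ are disjoint, so these rearrangements do not interfere with one another.

This will prove the lemma. Multiply (3) by $8^{-\ell}$ and sum over the large levels. By (2), the left side is at most $2|X|$. The other finite levels contribute at most $40\sum\ell\le80\rho$ to $V(\rho)$. Hence $24|X|\ge V(\rho)-80\rho$.

Fix a large level and write $d_j=d_{j\ell}$. Put $b=\frac12\binom{2\ell}{\ell}$, and let $g$ be the largest multiple of $2b$ not exceeding $|G_\ell|/5$. Since $2b\le4^\ell$ and $d_j\le8^\ell$,
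$$g\ge m_\ell/6,\qquad d_j\le g/4,\qquad b\le g/4 .$$
Let $H$ be the first $g$ rows of $G_\ell$, let $M$ be the next $g$, and let $F$ be the next $3g$. Let $r_-$ and $r_+$ be the least and greatest row sums in $M$. Let $\sigma\le2gr_+$ be the mass of $H\cup M$.

*First step.* Empty the rows $H\cup M$. In each column, share the removed mass among the rows of $F$ in proportion to their room. That room totals at least $3g-d_j\ge2g$, so the shares fit.

A row $h\in F$ receives altogether some amount $\mu_h\le\sigma/(2g)\le r_h$. Restore its sum by removing the fraction $\mu_h/r_h$ of its original entries. Let $\sigma\pi_j$ be the mass so released in column $j$. Then
$$\sum_j\pi_j=1,\qquad \pi_j\le\frac{d_j}{2gr_+}.$$
It remains to fill $H\cup M$ with column totals $\sigma\pi_j$.

*Second step.* Put $c_j=gr_-\pi_j\le d_j/2$. We construct a matrix $Q$ on the rows $H$, with all row sums $r_-$ and with column sums $c_j$.

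Divide $H$ into $C=g/(2b)$ groups. Label the rows of each group by the $\ell$-subsets of $\{1,\dots,2\ell\}$. The $a$th *half* of a group consists of its $b$ rows whose labels contain $a$. No $\ell$ halves exhaust a group.

List the first halves of all the groups, then the second halves in the same order, and so on. Repeat the whole list $N=\lceil r_-/\ell\rceil$ times. Put $\eta=r_-/(N\ell)$. Since $r_-\ge\ell$, we have $\frac12\le\eta\le1$.

Assign consecutive intervals of length $\eta b$ to the terms of the list. They fill a segment of length $gr_-$. Cut this segment again, into consecutive intervals of lengths $c_1,\dots,c_n$. Start with $Q=0$. Whenever the interval of column $j$ overlaps that of a listed half in length $z>0$, add $z/b$ to the entries of that half in column $j$. This gives the required sums.

Two listed halves of the same group are separated by a distance of at least
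$$(C-1)\eta b\ge g/8\ge c_j .$$
So a column meets at most one listed half of each group, and the entries of $Q$ are at most 1. Moreover, column $j$ meets at most $c_j/(\eta b)+2\le d_j/b+2$ listed halves. Every cover $X$ of $Q$ therefore satisfies
$$\sum_{j\in X}(d_j/b+2)\ge\ell C,$$
which implies (3).

*Third step.* Give row $i\in H$ the entries $(r_i/r_-)Q_{ij}$. Their total $f_j$ in column $j$ is at most $c_j\le\sigma\pi_j$.

Let $\sigma_M=\sum_{i\in M}r_i\ge\sigma/2$. Give row $i\in M$ the entries
$$r_i(\sigma\pi_j-f_j)/\sigma_M .$$
These are nonnegative and at most $2r_+\pi_j\le d_j/g\le1$. All sums are now restored. Every cover of the new matrix covers $Q$, so (3) holds. ∎

**5.** We turn to the upper bound. The next lemma shows that a few columns cover all but a controlled number of the rows with large sums.

**LEMMA 4.** *Let $\rho=17t$. Every $A\in\mathfrak A$ has a set of at most $17t+1$ columns which leaves uncovered at most $2^\rho$ rows of sum greater than $\rho$.*

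PROOF. Let $A'$ be the submatrix formed by the rows of sum greater than $\rho$. We may assume there are such rows, and we renumber their sums $r_1\le\cdots\le r_{m'}$. Let $\mathfrak P'$ be the set of matrices with entries in $[0,1]$ and the sums of $A'$.

Each member of $\mathfrak P'$ extends to a member of $\mathfrak P$. So if it gives an interval $I$ room at least $q|I|>0$ in every column, then $d<t$ implies
$$q\,r(I)<t\quad\text{or}\quad |I|<(2/q)^t. \tag{4}$$

Begin by choosing a column of $A'$ with the fewest zeros, say $b$ of them. We may assume $b>2^\rho$. Put $u_0=8^t$. For $u_0\le u\le b$, let $q_u$ be the largest $q$ for which some member of $\mathfrak P'$ gives the first $u$ rows room at least $qu$ in every column. Applying (4) with $q=1/4$ shows that $q_u<1/4$.

We claim that for each such $u$ there is a set $D_u$ of $c_u$ columns with the following properties:

- (a) $r_b<c_u$;
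- (b) any $u$ rows of $A'$ have at most $q_uuc_u$ zeros in $D_u$;
- (c) the first $b$ rows of $A'$ have at most $q_uuc_u$ ones outside $D_u$.

Let $H$ be the first $u$ rows. Choose $P\in\mathfrak P'$ attaining $q_u$, with as few columns as possible in which $H$ has room exactly $q_uu$. Let $D_u$ consist of these columns.

Suppose a row $h\notin H$ has $p_{hj}<1$ and $p_{hj'}>0$, where $j\in D_u$ and $j'\notin D_u$. Since $H$ has more room in $j'$ than in $j$, some $i\in H$ has $p_{ij}>p_{ij'}$. Decrease $p_{ij}$ and $p_{hj'}$ slightly, and increase $p_{ij'}$ and $p_{hj}$ by the same amount. This contradicts the choice of $P$ or of $q_u$.

Hence a row outside $H$ with room in $D_u$ vanishes outside $D_u$, and its sum is less than $c_u$. Such a row exists, because every column has room at least $b>q_uu$. The rows of $H$ therefore also have sums less than $c_u$. So the set $E$ of rows with sum less than $c_u$ holds all the room of each column of $D_u$. This gives $|E|\ge b$, which is (a).

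For any member of $\mathfrak P'$, add the mass of $E$ outside $D_u$ to the room of the other rows inside $D_u$. The result is
$$\tau=\sum_{i\in E}r_i-\sum_{j\in D_u}s'_j+c_u(m'-|E|),$$
where the $s'_j$ are the column sums of $A'$. This number does not depend on the matrix; it is the invariant behind Ryser's structure matrix [2].

In $P$, the number $\tau$ is the mass of $H$ outside $D_u$. The room of any row $i$ inside $D_u$ equals $c_u-r_i$ plus its mass outside $D_u$. Consequently
$$\sum_{i\le u}(c_u-r_i)+\tau=q_uuc_u .$$
The terms $c_u-r_i$ are positive on $E$ and greatest on $H$. Evaluating $\tau$ in $A'$ now gives (b) and (c). The claim is proved.

We next show that the single set $D=D_b$, of size $c=c_b$, serves for every $u$. By (b), $r_u\ge\frac34c_u$. With (a), this gives
$$\tfrac34c\le c_u\le\tfrac43c,\qquad r_{u_0}\ge c/2 .$$
Define the nonincreasing function
$$\theta(u)=\max\{4t/c,\ 16u^{-1/t}\}.$$
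Then $q_u\le\theta(u)$. Indeed, if $q_uu\le2u_0$, then $q_u\le(2u_0/u)^{1/t}\le16u^{-1/t}$. Otherwise take a matrix attaining $q_u$, and apply (4) with $q=q_u/2$ to rows $u_0+1,\dots,u$. These rows number at least $u/2$ and have sums at least $c/2$. We obtain $q_uc/4<t$ or $u/2<(4/q_u)^t$, and either inequality gives the assertion.

In the columns $D\setminus D_u$, the first $b$ rows of $A'$ have at most $q_bbc$ zeros by (b), and at most $q_uuc_u$ ones by (c). Thus
$$|D\setminus D_u|\le\theta(u)(c+c_u).$$
By (b) again, any $u$ rows have at most $u\theta(u)(c+2c_u)\le4u\theta(u)c$ zeros in $D$.

Order the $b$ uncovered rows by decreasing number of zeros in $D$. For $u\ge u_0$, the $u$th has at most
$$\max\{16t,\ 64u^{-1/t}c\}$$
such zeros. Choose $17t$ distinct columns of $D$ at random, which is possible since $c>r_b>17t$.

A row with at most $16t$ zeros in $D$ is certainly covered. A row with $z$ zeros in $D$ is missed with probability at most $(z/c)^{17t}\le(z/c)^{2t}$. The expected number of rows missed is therefore at most
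$$64^t+\sum_{u>64^t}64^{2t}u^{-2}\le2\cdot64^t\le2^\rho .\qquad∎$$

**6.** The remaining rows are covered by random choice and alteration, as in [1], with the probabilities optimized.

**LEMMA 5.** *Let $I$ be a set of rows of $A\in\mathfrak A$, at most $2^\rho$ of which have sum greater than $\rho$. Then at most $136V(\rho)+1$ columns suffice to cover $I$.*

PROOF. Put $\varphi_i(z)=(1-z/r_i)_+^{r_i}$. Choose $\xi\ge0$ to minimize the convex function
$$\Phi=\sum_j\xi_j+\sum_{i\in I}\varphi_i(z_i),\qquad z_i=\sum_ja_{ij}\xi_j .$$
Take each column $j$ independently with probability $\min(1,\xi_j)$. By the inequality of the means, row $i$ is missed with probability at most $\varphi_i(z_i)$. Adding one column for each missed row shows that at most $\Phi$ columns suffice.

At the minimum there are subgradients $-y_i$ of $\varphi_i$ at $z_i$ such that $\sum_{i\in I}a_{ij}y_i\le1$ for every $j$, with equality when $\xi_j>0$. If $r_i\ge2$, then $y_i=(1-z_i/r_i)_+^{r_i-1}$. In all cases, including $r_i=1$,
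$$\varphi_i(z_i)\le y_i\le\min\{1,e^{(1-z_i)/2}\},$$
and $y_i>0$ implies $z_i\le r_i$. Since $\sum\xi_j=\sum y_iz_i$, we have
$$\Phi\le\sum_{i\in I}y_i(z_i+1).$$

At most $2^\rho$ rows have both $y_i>0$ and $z_i>8\rho$. Together they contribute at most $2^\rho(8\rho+1)e^{1/2-4\rho}\le1$.

For each other row with $y_i>0$, let $\ell_i$ be the largest power of two not exceeding $\max(1,z_i/8)$. Then $\ell_i\le\min(\rho,r_i)$ and $z_i+1\le17\ell_i$. Put
$$x_{i\ell_i}=8^{\ell_i-1}y_i .$$
This is at most 1, since either $\ell_i=1$ or $z_i\ge8\ell_i$.

Place everything else at level $\infty$, and let $p_{i\ell}$ be $x_{i\ell}$ times row $i$ of $A$. This is a feasible solution of the linear program, with value $\frac18\sum\ell_iy_i$. Hence $\Phi\le136V(\rho)+1$. ∎

PROOF OF THEOREM 1. By Lemmas 4 and 5,
$$w\le17t+2+136V(17t)\le136W .$$
By Lemmas 3 and 2,
$$W\le24w+1361t\le28605w .$$
Each $q(I)$ is the value of a linear program, and there are at most $m^2$ intervals. Since $t\le1+\log_2m$, the program for $V(17t)$ also has polynomial size. ∎

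**7.** A *pairwise balanced design* on $v$ points is a family of subsets, called blocks, such that every pair of points lies in exactly one block. Erdős asked which lists of block sizes occur [9]. The *degree* of a point is the number of blocks containing it.

**THEOREM 2.** *Given $v$ and a list of block sizes in unary notation, it is NP-complete to decide whether a pairwise balanced design with exactly these block sizes exists. This remains true when the degree of every point is also prescribed.*

The proof uses the rigidity of a nearly complete projective plane, an idea familiar from the completion theorems of Bruck [3] and Dow [7]. The weak form needed is proved below. We reduce from 3-Partition, as Deza, Levin, Meesum and Onn [5] did for degree sequences of hypergraphs.

PROOF. Both problems are clearly in NP. In 3-Partition we are given integers $B$ and $a_1,\dots,a_{3h}$, with $B/4<a_i<B/2$ and $\sum a_i=hB$. The question is whether the $a_i$ can be divided into $h$ triples of sum $B$. This is NP-complete in unary notation [12]. We may assume $h\ge2$.

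Put $M=10h^4$ and choose a prime $q$ between $MB$ and $2MB$. Write $q=MB+3c+f$, with $c\ge0$ an integer and $f\in\{0,1,2\}$. Put $k_i=Ma_i+c$ and $v=q^2+q+1$. Prescribe

- $v-h$ *long* blocks of size $q+1$;
- $3h$ *medium* blocks of sizes $k_1,\dots,k_{3h}$;
- $h\binom{q+1}2-\sum_i\binom{k_i}2$ blocks of size 2.

The last number is nonnegative because $k_i\le q$ and $\sum k_i\le hq$. Counted with multiplicity, blocks of these sizes contain exactly $\binom v2$ pairs.

Suppose the triples exist. Take a projective plane of order $q$ and $h$ lines through a point $o$, one for each triple. On each of these lines choose three disjoint sets avoiding $o$, with the corresponding sizes $k_i$. Replace the line by these sets and all its remaining pairs. This gives the required design.

The degrees in this design do not depend on the triples:

- the point $o$ has degree $q+1-h+hq$;
- for each $i$, there are $k_i$ points of degree $2q+2-k_i$;
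- a further $hf$ points have degree $2q$;
- all other points have degree $q+1$.

These are the degrees we prescribe in the second problem.

Conversely, suppose there is a design with the given block sizes. Let point $x$ lie on $q+1-\delta(x)$ long blocks. Call two distinct points *partners* if no long block contains both. Then $x$ has exactly $q\delta(x)$ partners, so $\delta(x)\ge0$. Also $\sum_x\delta(x)=h(q+1)$.

For a long block $L$, put $\delta(L)=\sum_{x\in L}\delta(x)$. It meets $q(q+1)-\delta(L)$ other long blocks, so it is disjoint from exactly $\delta(L)-h$ of them. Summing over $L$ gives
$$\sum_L(\delta(L)-h)+\sum_x\delta(x)(\delta(x)-1)=h(h-1),$$
in which all terms are nonnegative.

Call $L$ *bad* if $\delta(L)>h$. A bad block has $\delta(L)\le(h+1)(\delta(L)-h)$, so the bad blocks contain at most $h^3$ points with $\delta>0$. At most $h^2$ points have $\delta\ge2$. Let $E$ consist of the points of these two kinds, so that $|E|\le2h^3$. Let $Y$ consist of the points outside $E$ with $\delta=1$.

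Suppose $x\in Y$ has two partners in $Y$ which lie on a long block $L$. Then $L$ is not bad and $x\notin L$. The $q$ long blocks through $x$ meet $L$ in distinct points, so $x$ has only one partner on $L$. This is a contradiction.

Thus $Y$ splits into classes of mutual partners, with no partners in different classes. Each class has between $q+1-2h^3$ and $q+1$ points. Since $|Y|\le h(q+1)$ and $q+1>2h^3(h+1)$, there are at most $h$ classes.

The points of a medium block are mutual partners, and there are more than $|E|$ of them. So the block lies in the union of $E$ and one class; assign it to that class.

Two blocks share at most one point. Hence any three or four medium blocks assigned to the same class satisfy
$$\sum k_i\le q+1+2h^3+6<M(B+1)+3c .$$
Their numbers $a_i$ therefore sum to at most $B$. This is impossible for four blocks, because $a_i>B/4$. So there are $h$ classes with three blocks each, and each triple has sum exactly $B$. ∎

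**THEOREM 3.** *It is NP-hard to distinguish classes of maximal width 2 from classes of maximal width 3. For each fixed positive integer $\alpha$, computing the maximal $\alpha$-width of a class is NP-hard.*

PROOF. Take the block sizes and degrees constructed above. Let the rows correspond to the blocks and the columns to the points. Prescribe the block sizes as the numbers of zeros in the rows, and the degrees as the numbers of zeros in the columns.

Whether this class is empty can be tested by network flow. If it is empty, there is no design, and we substitute the class of the $2\times2$ identity matrix, whose maximal width is 2.

Otherwise every column has a zero, so every member has width at least 2. A member has width greater than 2 exactly when the zero sets of its rows contain every pair of columns. These sets contain only $\binom v2$ pairs in total, so this happens exactly when they form a design. Such a design has three points not on a common block, and those three columns are a cover. Thus $w=3$ if the design exists, and $w=2$ if it does not.

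Finally, append $\alpha-1$ columns of ones. They are forced by the new column sums, and some minimum $\alpha$-cover contains all of them. The maximal $\alpha$-width of the new class is therefore $w+\alpha-1$. ∎
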